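# Overparametrization Removes Local Minima Only for Implicitly Linear Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether gradient descent learns a family of target functions depends on the parametrization. We ask when a good parametrization exists, if any architecture and any finite number of parameters are allowed and the input distribution is arbitrary. For analytic families that depend essentially on at least three inputs, we give a complete local answer. Some analytic model is free of non-global local minima if and only if the targets $t=h(b,x)$ solve an equation $\sum_j\psi_j(b)\phi_j(x,t)=0$ with finitely many terms. In that case attractors at infinity can be removed as well. For a single node with adjustable output weight and offset, the condition holds exactly when the activation is an algebraic function. Thus no piecewise smooth model of any size learns one tanh node without local minima under all distributions. The same is true of smoothed intersections of two half spaces.

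**Key words:** local minimum, attractor at infinity, overparametrization, decision region, algebraic function

**AMS Subject Classifications:** 68T05, 90C26, 12H05

## 1 Introduction

Blackmore, Williamson and Mareels [4] studied two ways in which gradient descent can fail to learn: it may stop at a non-global local minimum, or escape to infinity. They found that different parametrizations of the same decision regions can behave quite differently. For a smoothed intersection of two half spaces they excluded attractors at infinity but left local minima undecided. They also asked how much a nonuniform input distribution can change the cost surface.

Behind these questions lies an existence problem. Given the targets, is there *any* parametrization for which gradient descent succeeds under every input distribution? Counterexamples for particular models cannot decide this, because a larger or better designed model might succeed.

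We show that the deciding property is whether the targets satisfy an implicit equation which is linear in finitely many fixed functions of the input and output. If they do, we construct a model with no non-global critical point and no attractor at infinity. If they do not, every analytic model has local minima of positive cost for some smooth positive input density.

The condition can be decided in the standard examples. The family $\beta+\alpha\sigma(w^\top x)$ satisfies it exactly when $\sigma$ is algebraic. The family $g(Wx)$ satisfies it exactly when the level sets of $g$ are algebraic. In particular, no enlargement of the model repairs the intersection example of [4].

Section 2 gives the definitions and discusses earlier work. Section 3.1 proves necessity, and section 3.2 gives the construction. Sections 4 to 6 contain applications, and section 7 states what remains open. The algebraic arguments are in the appendix.

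## 2 Problem Formulation and Previous Results

The sample space $X\subset\mathbb R^n$ is a closed ball. The *targets* are the functions $h(b,\cdot)$, where $b$ ranges over a connected open set $B\subset\mathbb R^d$ and $h$ is real analytic near $B\times X$.

A point $(b,x)$, with $x$ interior, is *regular* if $\partial_bh\ne0$ there and the $d\times(n+1)$ matrix

$$[\,\partial_bh\quad \partial_x\partial_bh\,] \tag{2.1}$$

has rank at least 4. This says that the direction of $\partial_bh$ depends on at least three input variables. **We assume that there is a regular point.** The regular points are then open and dense. The constructions in sections 3.2 and 6 do not need this assumption.

A *model* is a continuous function $f:A\times X\to\mathbb R$ which is smooth ($C^\infty$) on a dense open set. Here $A\subset\mathbb R^m$ is open and connected, and $m$ is arbitrary. ReLU networks are included. The model is *analytic* if it is real analytic near $A\times X$.

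For a target $b$ and a probability distribution $P$ on $X$, the cost and its gradient flow are

$$J(a)=\int \ell\big(f(a,x),h(b,x)\big)\,dP(x),\qquad \dot a=-\nabla J(a). \tag{2.2}$$

The loss $\ell(s,t)$ is smooth, and primes denote derivatives in $s$. We require that $\ell(t,t)=0$, that $\ell'(s,t)$ has the sign of $s-t$, and that $\ell''(t,t)>0$. Squared error qualifies. Up to an additive constant, the cost (2.4) of [4] is the case

$$\ell(s,t)=\frac2\pi\int_t^s\Big(\arctan\frac{\tau}{\varepsilon}-\arctan\frac t\varepsilon\Big)\,d\tau .$$

**Definition 2.1** *Let $B_0\subset B$, and let $f$ be a model on a closed ball $X_0\subset X$.*

1. *The model is* benign *on $B_0\times X_0$ if, for every $b\in B_0$, the target is a uniform limit on $X_0$ of functions $f(a,\cdot)$, and every local minimum of $J$ has $J=0$ whenever $P$ has a smooth density on $X_0$.*
2. *The model is* convergent *on $B_0\times X_0$ if it is smooth, $A=\mathbb R^m$, and the following hold for every $b\in B_0$ and every distribution on $X_0$. The target equals some $f(a^*,\cdot)$. Every critical point has $J=0$. Every solution of (2.2) is bounded in forward time and has $J\to0$.*

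A convergent model is benign. A benign model may still have saddles and attractors at infinity.

**Definition 2.2** *The targets are* implicitly linear *at $(b_0,x_0)$ if there is a finite sum*

$$F(b,x,t)=\sum_j\psi_j(b)\phi_j(x,t), \tag{2.3}$$

*with factors analytic near $(b_0,x_0,h(b_0,x_0))$, such that $F(b,x,h(b,x))\equiv0$ and $\partial_tF\ne0$ there.*

The familiar example is a node $\sigma(w^\top x)$ with $\sigma'>0$, where $F=\sigma^{-1}(t)-w^\top x$. Its good behaviour for realizable labels is well known [2, 16].

Previous negative results fix an architecture. They begin with Sontag and Sussmann [14] and include the Gaussian examples of Safran and Shamir [12]. The closest is due to Venturi, Bandeira and Bruna [15], who relate spurious valleys of wide one hidden layer networks to the dimension of the linear span of the nodes. Their dividing line is between polynomial and nonpolynomial activations. Ding, Li and Sun [8] construct local minima for smooth networks of any width and depth, and Christof [6] treats general conic approximation schemes. In [6, 8, 15] the labels are chosen to defeat the model. Here the targets are prescribed first, and the model may be designed for them.

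In the positive direction, an enlarged model can help for a particular distribution [17]. An extra node with a regularizer can also remove finite local minima [10], although devices of this kind can simply move them to infinity [13]. We know of no earlier characterization of the target families that admit a benign model.

Several ideas are borrowed. The use of $\partial_af$ as a fixed feature space that constrains gradient learning appears in [11]. Implicitly linear equations occur in utility theory [7]. Our Lyapunov function comes from the correspondence between mirror descent and reparametrized gradient descent [1]. The appendix adapts Ax's use of Lie derivatives of Kähler differentials [3], and its counting argument follows the pattern of the classical theorems on separately algebraic functions [5].

## 3 Results

**Theorem 3.1** *The following are equivalent.*

1. *Some analytic model is benign on some product of balls $B_0\times X_0$.*
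2. *The targets are implicitly linear at some point.*
3. *Some analytic model is convergent on some product of balls $B_0\times X_0$.*

Clearly 3 implies 1. Theorem 3.7 shows that 1 implies 2, and Theorem 3.10 shows that 2 implies 3. Theorem 3.7 also treats nonanalytic models, and Theorem 3.10 also gives a global construction.

### 3.1 Local minima

Write $\xi=\partial_af$. An interior point $x$ is a *crossing point* of $(a,b)$ if $(b,x)$ is regular, $f$ is smooth near $(a,x)$, and

$$f(a,x)=h(b,x),\qquad \partial_xf(a,x)\ne\partial_xh(b,x).$$

Let $A'$ be open, let $X'\subset X$ be a closed ball, and let $f$ be smooth near $A'\times X'$. We call $A'\times X'$ a *box* if the vectors $\partial_x^\nu\xi(a,x)$, $|\nu|\ge0$, span a space $S(a)$ which is independent of $x\in X'$ and has constant dimension $r$. Then $S(a)$ is also the span of the values $\xi(a,x)$, $x\in X'$.

Every nonempty open subset of $A\times X$ contains a box. Indeed, pass to a small product set on which $f$ is smooth, the dimension of the span is maximal, and fixed derivatives form a basis. These basis vectors satisfy a linear differential system in $x$, so their span does not depend on $x$.

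If $f$ is analytic, then $A_{\rm reg}\times X$ is a box, where $A_{\rm reg}$ is the set of $a$ for which the span of $\xi(a,X)$ has maximal dimension. This set is open and has full measure.

Near a crossing point in the interior of a box, the implicit function theorem gives the solutions of $f(a,x)=h(b,x)$ as $x=\chi(a,b,y)$. Here $(a,b)$ ranges over a connected open set $O$, and $y$ consists of $n-1$ of the coordinates of $x$ and ranges over an open ball. We take these sets so small that all the solutions are crossing points, and call this a *chart*. A pair $(a,b)\in O$ is *deficient* if the vectors $\xi(a,\chi(a,b,y))$ fail to span $S(a)$.

**Lemma 3.2** *If $(a,b)\in O$ is not deficient, there is a smooth density supported in $X'$ for which $a$ is a local minimum of $J$ and $J(a)>0$. If $X'=X$, the density can be taken strictly positive.*

**Proof:** Choose $r$ points of $X'$ at which the values of $\xi(a,\cdot)$ form a basis of $S(a)$. Let $\theta(a')$ be the vector of values of $f(a',\cdot)$ at these points. Near $a$, the map $\theta$ is a submersion, and every $\xi(a',x)$ is a combination of the gradients of its components. Hence $f(a',x)=G(\theta(a'),x)$ on $X'$, with $G$ smooth.

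For $P$ supported in $X'$, the cost is therefore a function of $\theta$. Its gradient and Hessian at $\theta(a)$ are the integrals of

$$q=\ell'(G,h)\,\partial_\theta G,\qquad H=\ell''(G,h)\,\partial_\theta G\,\partial_\theta G^\top+\ell'(G,h)\,\partial_\theta^2G .$$

Choose crossing points $x_1,\dots,x_k$, $k\ge1$, at which the vectors $\partial_\theta G$ span $\mathbb R^r$. Then $q(x_j)=0$ and $\sum_jH(x_j)$ is positive definite.

The vectors $\int q\rho\,dx$, with $\rho\ge0$ smooth and supported in the interior of $X'$, form a convex cone. If this cone were not $\mathbb R^r$, some $v\ne0$ would satisfy $v^\top q\ge0$ on $X'$. The factor $\ell'(G,h)$ changes sign at each $x_j$, so $v^\top\partial_\theta G$ would vanish at every $x_j$, which is impossible. We can therefore fix such functions $\rho_i^\pm$ with $\int q\rho_i^\pm dx=\pm e_i$.

Let $\rho_\epsilon$ be a sum of smooth bumps of unit mass and radius $\epsilon$ at the $x_j$. If $X'=X$, add the constant $\epsilon$. As $\epsilon\to0$,

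$$\int q\rho_\epsilon\,dx\to0,\qquad \int H\rho_\epsilon\,dx\to\sum_jH(x_j).$$

Adding a nonnegative combination of the $\rho_i^\pm$, with coefficients tending to zero, makes the first integral exactly zero. For small $\epsilon$ the second remains positive definite. Normalizing gives the density. Finally, $J(a)>0$ because $f(a,\cdot)\ne h(b,\cdot)$ almost everywhere near $x_1$. ∎

A benign model must therefore have only deficient pairs. We now express this algebraically.

Below, "series" means convergent real power series if $f$ is analytic, and formal real power series otherwise. Smooth functions are replaced by their Taylor series. A series $E(b,z)$ *splits* if it divides a nonzero finite sum $\sum_j\psi_j(b)\phi_j(z)$ of products of series. The second variable $z$ will be $x$ or $(x,t)$.

Suppose $E$ vanishes at the base point and has a nonzero first derivative there. Differentiating the sum repeatedly in that variable preserves its form and lowers the power of $E$ dividing it. We may therefore arrange that

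$$\sum_j\psi_j\phi_j=EU,\qquad E\nmid U. \tag{3.1}$$

In particular, if $h(b,x)-t$ splits in convergent series, the targets are implicitly linear at the nearby points where $U\ne0$. Conversely, implicit linearity implies splitting.

**Lemma 3.3** *Fix $a$, and suppose $(a,b)$ is deficient for all $b$ near $b_1$. Then $h(b,x)-f(a,x)$ splits at every point $(b_1,\chi(a,b_1,y_1))$ of the chart.*

**Proof:** Let $\phi_1,\dots,\phi_r$ be the components of $\xi(a,\cdot)$ in a basis of $S(a)$. By the definition of a box, their Taylor series are linearly independent. Expand

$$\phi_j(\chi(a,b,y))=\sum_\nu c_{j\nu}(b)(y-y_1)^\nu .$$

By deficiency, all $r\times r$ minors of $(c_{j\nu})$ vanish near $b_1$. So there are series $\psi_j(b)$, not all zero, with $\sum_j\psi_jc_{j\nu}=0$ for all $\nu$. The sum $\sum_j\psi_j(b)\phi_j(x)$ is nonzero and vanishes on the smooth hypersurface $h=f$. It is thus divisible by $h-f$. ∎

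The factors in Lemma 3.3 depend on $a$, and may span an infinite dimensional space as $a$ varies. The main step is to replace them by a single finite system.

**Theorem 3.4** *Let $(b_0,x_0)$ be regular, and put $t_0=h(b_0,x_0)$. Let $\mathcal U$ be an uncountable set of series $u(x)$ at $x_0$ with $u(x_0)=t_0$. Suppose that the vectors $\partial_xu(x_0)$, together with $\partial_xh(b_0,x_0)$, are distinct points of $\mathbb R^n$, no three of which are collinear. If $h(b,x)-u(x)$ splits for every $u\in\mathcal U$, then $h(b,x)-t$ splits at $(b_0,x_0,t_0)$.*

This is proved in the appendix, for both kinds of series.

**Corollary 3.5** *Let $(b_1,x_1)$ be regular. Suppose that $f$ is smooth near $(a_1,x_1)$, and that at this point $f=h(b_1,x_1)$, $\xi\neq0$ and $\operatorname{rank}[\xi\ \ \partial_x\xi]\ge3$. Suppose also that $h(b,x)-f(a,x)$ splits at $(b_1,x_1)$ whenever $a$ is near $a_1$ and $x_1$ is a crossing point of $(a,b_1)$. Then $h-t$ splits at $(b_1,x_1,h(b_1,x_1))$.*

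**Proof:** On the hypersurface $f(a,x_1)=h(b_1,x_1)$, the map $a\mapsto\partial_xf(a,x_1)$ has rank at least 2 at $a_1$. The image of a small neighbourhood of $a_1$ cannot be covered by countably many lines. Choose a maximal subset of this image satisfying the general position condition of Theorem 3.4. It must be uncountable, so the theorem applies. ∎

**Lemma 3.6** *If every pair in a chart about $(a_0,b_0,x_0)$ is deficient, then $h-t$ splits at regular points arbitrarily near $(b_0,x_0)$.*

**Proof:** By Lemma 3.3, the series $E=h(b,x)-f(a_0,x)$ satisfies (3.1). We differentiate only in a component of $b$ to reach this form, so the $\phi_j$ remain components of $\xi(a_0,\cdot)$. With $F=EU$,

$$\begin{pmatrix}F&\partial_xF\\ \partial_bF&\partial_x\partial_bF\end{pmatrix}=\sum_j\begin{pmatrix}\psi_j\\ \partial_b\psi_j\end{pmatrix}\begin{pmatrix}\phi_j&\partial_x\phi_j\end{pmatrix}.$$

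Work in the fraction field of the series modulo $E$, where $U\neq0$. Row and column operations reduce the left side to the corresponding matrix for $E$. That matrix contains (2.1), so its rank is at least 4.

It follows that some $4\times4$ minor of $[\xi\ \ \partial_x\xi](a_0,\cdot)$ has a nonzero Taylor series, as does some component of $\xi(a_0,\cdot)$. Their product is nonzero at points $x_1$ arbitrarily near $x_0$. Choose $b_1$ near $b_0$ with $h(b_1,x_1)=f(a_0,x_1)$, and apply Lemma 3.3 and Corollary 3.5. ∎

**Theorem 3.7** *If some model is benign on a product of balls $B_0\times X_0$, then $h-t$ splits in formal series at a dense set of regular points of $B_0\times X_0$. If the model is analytic, the targets are implicitly linear on a dense open subset of $B_0\times X_0$.*

**Proof:** Let $V\subset B_0\times X_0$ be a nonempty open set of regular points. Its image under $(b,x)\mapsto(x,h(b,x))$ is open. Consider the set of $(a,x)$ for which $(x,f(a,x))$ lies in this image. It is open, and it is nonempty because the model approximates the targets.

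Choose a box in this set, an interior point $(a,x)$ of the box, and $(b,x)\in V$ with $h(b,x)=f(a,x)$. By regularity, a small change of $b$ within this level set makes $\partial_xh\ne\partial_xf$. We thus obtain a chart. All its pairs are deficient by Lemma 3.2, so Lemma 3.6 gives a point of $V$ at which $h-t$ splits. For an analytic model the series converge, and the remark after (3.1) applies. ∎

When the condition fails, the local minima are not confined to special parameter values.

**Theorem 3.8** *Suppose the targets are nowhere implicitly linear, and let $f$ be any analytic model. For almost every pair $(a,b)$ that has a crossing point, there is a smooth, strictly positive density on $X$ for which $a$ is a local minimum of $J$ and $J(a)>0$.*

**Proof:** Cover the crossing points in the box $A_{\rm reg}\times X$ by countably many charts. In each chart the deficient pairs are the common zeros of a set of analytic minors. By Lemma 3.6 they do not fill $O$, so they have measure zero. Now apply Lemma 3.2. ∎

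The Hessian in Lemma 3.2 is positive definite in $\theta$. A nearby local minimum therefore persists for every distribution weakly close to the one in Theorem 3.8. These include empirical distributions, and uniform distributions on suitable compact subsets of $X$.

### 3.2 Attractors at infinity

The next construction removes non-global critical points and attractors at infinity together. As in Corollary 3.3 of [4], no input pushes the estimate away from the true parameter. Progress is measured here by a Lyapunov function in place of Euclidean distance.

**Lemma 3.9** *Let $B_0$ be compact, and let the interior of $T=[t_-,t_+]$ contain $h(B_0\times X_0)$. Let $F$ have the form (2.3), with $\psi_j$ continuous and $\phi_j$ smooth near $X_0\times T$. Suppose that $F(b,x,h(b,x))=0$ and that $\partial_tF>0$ on $B_0\times X_0\times T$. Then some model is convergent on $B_0\times X_0$. It is analytic if the $\phi_j$ are.*

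**Proof:** In the finite dimensional span of the $\phi_j$, consider the functions $\kappa$ satisfying

$$\partial_t\kappa>0\ \text{ on }X_0\times T,\qquad \kappa(x,t_-)<0<\kappa(x,t_+)\ \text{ on }X_0 .$$

They form an open convex cone which contains the compact set $\{F(b,\cdot,\cdot):b\in B_0\}$. Choose $\kappa_1,\dots,\kappa_m$ in the cone whose convex hull contains this set in its interior. Put

$$\Phi(a,x,t)=\sum_{j=1}^m e^{a_j}\kappa_j(x,t),$$

and let $f(a,x)$ be the unique root in $T$ of $\Phi(a,x,\cdot)$. The implicit function theorem gives the required smoothness.

Each $F(b,\cdot,\cdot)$ is a strictly positive combination of the $\kappa_j$. Hence $h(b,\cdot)=f(a^*,\cdot)$ for some $a^*\in\mathbb R^m$. The function

$$V(a)=\sum_j\big(a_j+e^{a_j^*-a_j}\big)$$

has compact lower level sets. Implicit differentiation gives

$$\nabla V(a)^\top\partial_af(a,x)=\frac{\Phi(a^*,x,f(a,x))}{\partial_t\Phi(a,x,f(a,x))},$$

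which has the sign of $f(a,x)-h(b,x)$. Therefore $\nabla V^\top\nabla J\ge0$, with equality only when $J=0$.

It follows that every critical point has $J=0$, and that $V$ does not increase along (2.2). Solutions are thus bounded, and LaSalle's invariance principle gives $J\to0$. ∎

**Theorem 3.10** *If the targets are implicitly linear at a point, some analytic model is convergent on a small product of balls near that point. If $B_0$ is compact and the targets are implicitly linear at every point of $B_0\times X$, some smooth model is convergent on all of $B_0\times X$.*

**Proof:** For the first assertion, change the sign of $F$ if necessary and apply Lemma 3.9 with a short interval $T$.

For the second, let the interior of $T$ contain all the target values. Given $(b_0,x_0)$, take a local $F$ with $\partial_tF>0$, and put $t_0=h(b_0,x_0)$. Let $\eta(t)$ be a smooth cutoff with small support, equal to 1 near $t_0$. Let $\lambda(t)$ be smooth with $\lambda'>0$, and equal to $F(b_0,x_0,t)$ near $t_0$. Define

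$$\tilde F=\lambda(t)+\eta(t)\big(F(b,x,t)-F(b_0,x_0,t)\big).$$

For $(b,x)$ in a small product neighbourhood, $\tilde F$ vanishes at $t=h(b,x)$ and has $\partial_t\tilde F>0$ on all of $T$.

Multiply each $\tilde F$ by a product of nonnegative bumps in $b$ and in $x$ supported in its neighbourhood. By compactness, a finite sum of these functions satisfies the hypotheses of Lemma 3.9. ∎

## 4 Application — Learning a Single Node

Let $g:\mathbb R^k\to\mathbb R$ be analytic and nonconstant, and consider

$$h(b,x)=\beta+\alpha\,g(Wx),\qquad b=(\beta,\alpha,W)\in\mathbb R\times\mathbb R\times\mathbb R^{k\times n}. \tag{4.1}$$

A single node is the case $k=1$. Write $u=Wx$. Since $g$ is nonconstant, $u^\top\nabla g(u)$ is not identically zero.

Suppose $\alpha\,u^\top\nabla g\ne0$, and that $c\,\partial_bh+\partial_e\partial_bh=0$ for a scalar $c$ and an input direction $e$. The $\beta$ component gives $c=0$. The $W$ component shows that $e$ is parallel to $x$, and the $\alpha$ component then gives $e=0$. Thus (2.1) has rank $n+1$, and there are regular points when $n\ge3$.

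The function $g$ is *algebraic* if $Q(u,g(u))\equiv0$ for some nonzero polynomial $Q$.

**Theorem 4.1** *Let $n\ge3$ and $n>k$. If $g$ is algebraic, the targets (4.1) are implicitly linear on a dense open set. Otherwise they are nowhere implicitly linear, and no model is benign on any product of balls.*

**Proof:** If $g$ is algebraic, take $Q$ of least degree in its last variable and put $F=Q(Wx,(t-\beta)/\alpha)$. This has the form (2.3), and $\partial_tF\neq0$ at $t=h(b,x)$ for a dense open set of $(b,x)$.

If $g$ is not algebraic, Lemma A.4(a) shows that $h-t$ does not split at any regular point with $x\ne0$. Both conclusions follow, the second by Theorem 3.7. ∎

The negative case includes the tanh, logistic, softplus, GELU and sine activations.

**Corollary 4.2** *Let $n\ge3$, let $\sigma$ be analytic on $\mathbb R$ and not algebraic, and let $f$ be any analytic model. For almost every $a\in A$, there are a target $\beta+\alpha\sigma(w^\top x)$ and a smooth positive density for which $a$ is a local minimum of positive cost.*

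**Proof:** Given $a$, choose a regular point $(b,x)$. Regularity does not depend on $\beta$, so adjust $\beta$ to make $h=f$ at $x$. A perturbation of $b$, as in Theorem 3.7, makes $x$ a crossing point. Thus for every $a$, a nonempty open set of targets has crossing points with $a$. Apply Theorem 3.8 and Fubini's theorem. ∎

These minima are non-global whenever the model can approximate the target.

In contrast, $\sigma(u)=\frac12(u+\sqrt{u^2+4})$ has much the same shape as softplus, but satisfies $\sigma^2-u\sigma-1=0$ with $2\sigma-u>0$. By Theorem 3.10 it admits a convergent model on all of $X$, for any compact set of targets with $\alpha\ne0$.

## 5 Application — Learning an Intersection of Two Half Spaces

Now fix the output weight and offset, so that $h(W,x)=g(Wx)$. Then $\partial_Wh=\nabla g(u)\,x^\top$. Where this is nonzero, a relation $c\,\partial_Wh+\partial_e\partial_Wh=0$ forces $e$ to be parallel to $x$. So (2.1) has rank at least $n$, and there are regular points when $n\ge4$.

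We say that $g$ has *algebraic level sets* if, near some point where $\nabla g\neq0$,

$$\sum_\nu c_\nu(g(u))\,u^\nu=0 \tag{5.1}$$

for finitely many analytic functions $c_\nu$, not all zero.

**Theorem 5.1** *Let $n>k$, and suppose the targets $g(Wx)$ have a regular point. Some model is benign on some product of balls if and only if $g$ has algebraic level sets.*

**Proof:** Necessity follows from Theorem 3.7 and Lemma A.4(b). Conversely, (5.1) shows that $h-t$ divides $\sum_\nu c_\nu(t)(Wx)^\nu$. So it splits in convergent series, and Theorem 3.10 applies. ∎

The smoothed intersection in equation (6.1) of [4] is $f_p(W,x)=g(Wx)$, where $p>0$ and

$$g(u_1,u_2)=1-e^{-p(u_1+1)}-e^{-p(u_2+1)}. \tag{5.2}$$

Here a relation with $e=x$ requires $c=pu_1=pu_2$. So (2.1) has rank $n+1$ wherever $u_1\ne u_2$.

The level curves are $u_2=-p^{-1}\log(C-e^{-pu_1})$. They have logarithmic singularities and are not algebraic. Hence **for $n\ge3$, no model is benign for the targets $f_p$.**

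One might instead keep the decision regions and change the functions that describe them, as was done for half spaces in [4]. This also fails.

**Theorem 5.2** *Let $n\ge4$, and let $f$ be an analytic model. Suppose that, for $W$ in an open ball $B$,*

$$f(a^*(W),x)=\lambda(W,x)f_p(W,x),$$

*where $a^*$ and $\lambda>0$ are analytic. Suppose that $f_p(W,x)=0$ for some $W\in B$ and some interior $x\ne0$. Then there are $W\in B$ and a smooth positive density for which the cost with true parameter $a^*(W)$ has a non-global local minimum.*

**Proof:** Put $h=\lambda f_p$. Perturb the given zero to a zero $(W_0,x_0)$ with $\operatorname{rank}W_0=2$ and $u_1\ne u_2$. Then $\partial_xh\neq0$ and $\partial_Wh\ne0$ there.

The vector $\partial_Wh$ and its derivatives along the decision boundary span the same space as they do for $f_p$. This space has dimension $n$, so the point is regular. By the chain rule, $\xi\ne0$ and $[\xi\ \ \partial_x\xi]$ has rank at least 4 at $(a^*(W_0),x_0)$.

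Choose $a_1\in A_{\rm reg}$ near $a^*(W_0)$. Then choose $x_1$ near $x_0$ with $f(a_1,x_1)=0$, and $W_1$ near $W_0$ with $h(W_1,x_1)=0$.

If the conclusion were false, Lemmas 3.2 and 3.3 and Corollary 3.5 would show that $h-t$ splits at $(W_1,x_1,0)$. Take the $\psi_j$ linearly independent, cancel the largest common power of $t$ from the $\phi_j$, and set $t=0$. This shows that $h$, and hence $f_p$, splits at $(W_1,x_1)$, contrary to Lemma A.4(c). ∎

## 6 Application — Learning Rational and Arctangent Networks

Consider a feedforward network of any fixed depth and width, whose activation is a rational function without real poles. By induction over the layers, its output is $N(b,x)/D(b,x)$, where $N$ and $D$ are polynomials and $D>0$.

Lemma 3.9 applies to $F=Dt-N$. So every compact set of weights admits an analytic model that is convergent on all of $X$. The stripes of [4] are a polynomial special case. In general these targets span an infinite dimensional space, so no finite dimensional linear model contains them.

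A transcendental example is $h=\sum_{j=1}^k\arctan(w_j^\top x)$. It is a root of

$$F=\operatorname{Im}\Big(e^{it}\prod_j(1-i\,w_j^\top x)\Big),$$

and $\partial_tF=\prod_j|1-i\,w_j^\top x|>0$ at $t=h$. Theorem 3.10 gives a convergent model on $X$ for every compact set of weights.

If $n\geq 3$ and $n>k$, allowing an adjustable output weight and offset destroys this property, by Theorem 4.1.

## 7 Conclusions

Locally, local minima can be removed for all input distributions exactly when the targets are implicitly linear. Whenever they can be removed, attractors at infinity can be removed too. For the usual families, the condition reduces to whether a function or its level sets are algebraic.

Several questions remain. The rank assumption excludes families with only one or two essential inputs. The global construction needs implicit linearity everywhere, whereas necessity is proved on a dense open set. For nonanalytic models we obtain only a formal equation, although this was enough for Theorems 4.1 and 5.1. Finally, the results concern the averaged cost (2.2) and exact learning. They give no lower bound on the cost at the local minima, which may be small in a large model.

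## Appendix—Proof of Theorem 3.4 and the Splitting Criteria

### A.1 Differentials

All spaces here are germs of smooth manifolds at a base point, either all formal or all analytic. Write $\mathcal O(S)$ for the ring of series on $S$, and $\mathcal M(S)$ for its fraction field. The ring is a unique factorization domain, so a nonzero element vanishes on only finitely many smooth hypersurfaces through the base point.

For a field $M\supset\mathbb R$, let $\Omega_M$ be the space of Kähler differentials over $\mathbb R$. It is generated over $M$ by symbols $dg$, subject only to $\mathbb R$-linearity and the product rule. In particular, $d(e^u)\ne e^u\,du$ in $\Omega_M$.

We use the following standard facts in characteristic zero [9, Chapter 16]. For a subfield $K\supset\mathbb R$, the map $M\otimes_K\Omega_K\to\Omega_M$ is injective. We denote its image by $M\,dK$. Elements of $M$ are algebraically independent over $K$ if and only if their differentials are linearly independent modulo $M\,dK$.

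Two elementary facts about series are also needed.

**(F1)** In coordinates $(y,s)$, an element of the fraction field that is killed by every $\partial_{s_i}$ belongs to the fraction field in $y$ alone. To see this, expand it as a Laurent series in one $s_i$ at a time.

**(F2)** Call a map $C\to S_1\times S_2$ *dominant* if its Jacobian has full row rank over $M=\mathcal M(C)$. For such a map,

$$M\,d\mathcal M(S_1)\cap M\,d\mathcal M(S_2)=0 .$$

Indeed, the kernel of pullback is closed under partial differentiation, by the chain rule. It contains no unit, so it is zero. The fields $\mathcal M(S_1)$ and $\mathcal M(S_2)$ are linearly disjoint in $\mathcal M(S_1\times S_2)$. The union of their transcendence bases is therefore algebraically independent in $M$.

An *incidence* is a hypersurface $I=\{E=0\}\subset B\times Y$ with $\partial_bE\ne0$ and $\partial_yE\ne0$ at the base point. Both projections are submersions, so

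$$K=\mathcal M(B)\quad\text{and}\quad L=\mathcal M(Y)$$

are subfields of $M=\mathcal M(I)$. The *rank* of the incidence is the rank, at the base point, of

$$\begin{pmatrix}0&\partial_yE\\ \partial_bE&\partial_y\partial_bE\end{pmatrix}.$$

At a regular point, $E=h(b,x)-t$ has rank at least 5.

Each $\omega\in\Omega_M$ determines an ordinary differential form $\bar\omega$ on $I$, obtained by reading $dg$ as the usual differential. Call $\omega$ *null* if $\bar\omega=0$. Let $N_K$ and $N_L$ be the spaces of null elements in $M\,dK$ and $M\,dL$.

The $b_i$ are part of a coordinate system on $I$. Hence $N_K$ is spanned over $M$ by the elements

$$\mathrm c(g)=dg-\sum_i\partial_{b_i}g\,db_i,\qquad g\in K .$$

A vector field $\delta$ on $I$ acts on $\Omega_M$ by the Lie derivative $\mathcal L_\delta(m\,dg)=(\delta m)\,dg+m\,d(\delta g)$. The chain rule gives

$$\mathcal L_\delta\,\mathrm c(g)=\sum_i(\delta b_i)\,\mathrm c(\partial_{b_i}g).$$

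So $N_K$, and likewise $N_L$, is stable under every $\mathcal L_\delta$.

**Lemma A.1** *Let $I\to S$ be a submersion such that $I\times_SI\to B\times B$ is dominant. Then $\Omega_{\mathcal M(S)}\cap M\,dK=0$.*

**Proof:** An element of this intersection has the same pullback under the two projections $I\times_SI\to I$. The pullback lies in the span of the differentials from the first copy of $B$, and also in the span of those from the second. It is zero by (F2), and pullback is injective. ∎

**Lemma A.2** *If an incidence has rank at least 3, then $N_K\cap N_L=0$, and $M\,dK\cap M\,dL$ has dimension at most one.*

**Proof:** We first show that

$$I\times_YI=\{(b,b',y):E(b,y)=E(b',y)=0\}\longrightarrow B\times B$$

is dominant. It suffices that $\partial_yE(b,y)$ and $\partial_yE(b',y)$ are not identically proportional. By the rank assumption, there is a direction $v$ with $\partial_bE\cdot v=0$ along which the derivative of $\partial_yE$ is not a multiple of $\partial_yE$. Fix $b$ and $y$ at the base point, and move $b'$ along a curve in $E=0$ tangent to $v$. Proportionality then fails at first order.

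Suppose that $N_K\cap N_L\neq0$. Expand its elements in a basis of $\Omega_L$, with coefficients in $M$. Choose a nonzero element $\eta$ with as few nonzero coefficients as possible, and scale one of them to 1.

If $\delta$ is a coordinate field along the fibres of $I\to Y$, then $\mathcal L_\delta$ simply differentiates these coefficients. So $\mathcal L_\delta\eta\in N_K\cap N_L$ has fewer nonzero coefficients, and must vanish. By (F1), $\eta\in\Omega_L$. This contradicts Lemma A.1.

The map $\omega\mapsto\bar\omega$ is therefore injective on $M\,dK\cap M\,dL$. The ordinary forms $db_i$ and $dy_j$ on $I$ satisfy exactly one linear relation, so their two spans meet in a line. ∎

Suppose now that $E$ splits, and choose the sum as in (3.1). Since $\sum_j\psi_j\phi_j=0$ in $M$,

$$\omega=\sum_j\phi_j\,d\psi_j=-\sum_j\psi_j\,d\phi_j\ \in\ M\,dK\cap M\,dL. \tag{A.1}$$

Its ordinary form is $U\sum_i\partial_{b_i}E\,db_i$, which is nonzero. By Lemma A.2, all splittings of an incidence of rank at least 3 give the same $\omega$ up to a factor.

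### A.2 Proof of Theorem 3.4

Let $Z$ have coordinates $z=(x,t)$, and let $I=\{h=t\}\subset B\times Z$. For $u\in\mathcal U$, let $Y_u\subset Z$ be the graph of $u$, and let $I_u$ be the part of $I$ over $Y_u$. For $v\ne u$, put $I_{uv}=I_u\cap I_v$.

By general position, $Y_u\cap Y_v$ is smooth of codimension two, and $I_u$ and $I_{uv}$ are incidences. Restriction to codimension two lowers the rank by at most two, so $I_{uv}$ has rank at least 3. For fixed $u$, the $I_{uv}$ are distinct smooth hypersurfaces in $I_u$.

For each $u$, choose a splitting

$$\sum_j\psi_j^u\phi_j^u=(h-u)U_u$$

as in (3.1), and let $\omega_u\ne0$ be the form (A.1) on $I_u$.

Fix distinct $v_1,v_2,\ldots\in\mathcal U$. Let $K_0\subset K$ be generated over $\mathbb R$ by the countable set of all $\psi_j^{v_i}$. Each $U_{v_i}$ vanishes on only finitely many of the $I_{uv_i}$. Discard those $u$, and also the $v_i$. Uncountably many $u$ remain.

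*Step 1: for each remaining $u$, the form $\omega_u$ lies in $\mathcal M(I_u)\,dK_0$.*

Restrict the splittings for $u$ and $v_i$ to $I_{uv_i}$. Each gives a form (A.1) there, and the form from $v_i$ is nonzero. By Lemma A.2, the form $\sum_j\phi_j^u\,d\psi_j^u$ on $I_{uv_i}$ is a multiple of it. It therefore lies in $\mathcal M(I_{uv_i})\,dK_0$.

Let $\Delta:\Omega_K\to K$ be any $K$-linear functional that vanishes on $dK_0$. Then

$$\sum_j\phi_j^u\,\Delta(d\psi_j^u)$$

vanishes on every $I_{uv_i}$. After clearing a denominator in $\mathcal O(B)$, it is an element of $\mathcal O(I_u)$ that vanishes on infinitely many hypersurfaces. So it is zero. Since $\Delta$ was arbitrary, the claim follows.

*Step 2: one finite set of functions works for infinitely many $u$.*

Choose a transcendence basis of $K_0$ from among the $\psi_j^{v_i}$. The nonzero form $\omega_u$ is a combination of the differentials of this basis, and also lies in $\mathcal M(I_u)\,d\mathcal M(Y_u)$. The basis is therefore algebraically dependent over $\mathcal M(Y_u)$.

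Thus some finite set of distinct monomials $\mu_1,\dots,\mu_N$ in the basis is linearly dependent over $\mathcal M(Y_u)$ on $I_u$. There are only countably many such sets, so one of them works for infinitely many $u$.

*Step 3: the same functions split $h-t$.*

Take coordinates $(z,s)$ on $I$, and expand $\mu_j=\sum_\nu\mu_{j\nu}(z)s^\nu$. Every $N\times N$ minor of $(\mu_{j\nu})$ vanishes on infinitely many $Y_u$, and hence is zero.

So there are $\phi_j\in\mathcal O(Z)$, not all zero, with $\sum_j\mu_j(b)\phi_j(z)=0$ on $I$. This sum is nonzero on $B\times Z$, because the $\mu_j$ are linearly independent over $\mathbb R$. Therefore $h-t$ splits. ∎

### A.3 The splitting criteria

For an incidence, define the following elements of $\Omega_M$:

$$\theta_K=\sum_i\partial_{b_i}E\,db_i,\qquad \theta_L=\sum_j\partial_{y_j}E\,dy_j,\qquad \zeta=\theta_K+\theta_L .$$

**Lemma A.3** *Let an incidence of rank at least 3 split. Suppose that $I\to Y$ factors through a submersion $I\to S$ for which $I\times_SI\to B\times B$ is dominant. If $\lambda\zeta\in\Omega_{\mathcal M(S)}$ for some nonzero $\lambda\in M$, then $\zeta\in M\,dL$.*

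**Proof:** Scale the form (A.1) so that $\bar\omega=\bar\theta_K=-\bar\theta_L$. Then $\lambda\zeta=\gamma_K+\gamma_L$, where

$$\gamma_K=\lambda(\theta_K-\omega)\in N_K,\qquad \gamma_L=\lambda(\theta_L+\omega)\in N_L .$$

Let $\delta$ be a coordinate field along the fibres of $I\to S$. Since $\mathcal L_\delta(\lambda\zeta)=0$, Lemma A.2 gives $\mathcal L_\delta\gamma_L=0$. By (F1), the coefficients of $\gamma_L$ in a basis of $\Omega_L$ belong to $\mathcal M(S)$. Hence $\gamma_L$, and so also $\gamma_K$, belongs to $\Omega_{\mathcal M(S)}$. Lemma A.1 now gives $\gamma_K=0$. ∎

**Lemma A.4** *Let $g$ be analytic and nonconstant on $\mathbb R^k$, and let $n>k$. The following hold for splitting in formal series.*

*(a) If $\beta+\alpha g(Wx)-t$ splits at a regular point with $x\ne0$, then $g$ is algebraic.*

*(b) If $g(Wx)-t$ splits at a regular point, then $g$ has algebraic level sets.*

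*(c) If $n\ge4$, then $f_p$ does not split at any zero where $\operatorname{rank}W=2$ and $u_1\ne u_2$.*

**Proof:** Write $g_i=\partial g/\partial u_i$. Since $u=Wx$ is polynomial, its usual differentiation formula holds in $\Omega_M$.

(a) Let $S$ have coordinates $(u,x,t)$. The map $I\to S$ is a submersion because $x\neq0$. On $I$ we have $dt=d\beta+g\,d\alpha+\alpha\,dg$, so

$$\zeta/\alpha=\sum_ig_i\,du_i-dg .$$

The fibre product is given by

$$(W-W')x=0,\qquad \beta-\beta'+(\alpha-\alpha')g(Wx)=0 .$$

The $x$-gradients of these equations are independent where $W-W'$ has rank $k$, $\alpha\ne\alpha'$ and $u^\top\nabla g\ne0$. Since $n>k$, such points of the fibre product occur arbitrarily near the base point. The map to $B\times B$ is therefore dominant.

Lemma A.3 gives $\zeta\in M\,dL$. But $\zeta/\alpha$ involves only $u$, and $u$ and $(x,t)$ are independent coordinates. By (F2), $\zeta=0$. Hence $u_1,\dots,u_k,g(u)$ are algebraically dependent over $\mathbb R$.

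(b) At a regular point, $x\ne0$ and $\nabla g\ne0$. Let $S$ have coordinates $(u,x)$, with $t=g(u)$. Here $\zeta=\sum_ig_i\,du_i-dt$. The fibre product is $(W-W')x=0$, and its map to $B\times B$ is dominant because $n>k$.

Lemma A.3 gives $\sum_ig_i\,du_i\in M\,dL$. So finitely many monomials $u^\nu$ are linearly dependent over $L$.

Take analytic coordinates $(t,s)$ on $u$-space, with $t=g(u)$, and expand these monomials in $s$. Their coefficients are analytic functions of $t$ alone, and all maximal minors of the coefficient matrix vanish. There is consequently a dependence with analytic coefficients $c_\nu(t)$, which is (5.1).

(c) Take $E=f_p$ and $y=x$. By the calculation following (5.2), this incidence has rank at least $n+1$. Let $\Gamma$ be the curve $g(u)=0$, and let $S=\Gamma\times Y$. Then

$$\zeta=g_1\,du_1+g_2\,du_2\in\Omega_{\mathcal M(\Gamma)} .$$

The fibre product is given by $(W-W')x=0$ and $g(Wx)=0$. Since $n\ge4$, the two rows of $W-W'$ can be chosen small, orthogonal to $x$, and linearly independent together with $W^\top\nabla g$. So the map to $B\times B$ is dominant.

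If $f_p$ split, Lemma A.3 and (F2) would give $\zeta=0$. Then $\Gamma$ would be algebraic, which it is not. ∎
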